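# A Short Convergence Proof for Cooperative SGD with Dynamic Mixing Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed variants of stochastic gradient descent (SGD) often use aggregation weights that are non-uniform and change over time. Sarkar and Jain stated a non-convex convergence bound for this setting, with client selection, and derived it through seven lemmas and a long summation over communication periods. This paper proves the bound from one scalar recursion, under the same conditions on the learning rate and with no loss in the constants. The non-IID bound is proved as well. One point in the original statement needs care: its mixing parameter must account for local steps as well as communication rounds. The original proof uses the parameter in this way, and a small example shows that the bound can fail otherwise.

## 1 Introduction

SGD is the standard method for training large models, and at scale it has to run on many clients. In Local SGD [6, 9], every client takes several steps on its own data between two rounds of aggregation. This saves communication but lets the local models drift apart, and a convergence proof has to control that drift.

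Wang and Joshi [10] analysed many such algorithms at once in their Cooperative SGD framework, which has a fixed symmetric mixing matrix. Sarkar and Jain [8] extended it to asymmetric, dynamic matrices and to client selection. Their main result, Theorem 1, bounds the average squared gradient norm in terms of a mixing parameter $\delta$. Two observations lead to a much shorter proof.

**No Need for Periods:** The condition on the learning rate $\eta$ in [8] implies $\eta^2L^2\delta K(K-1)\le 1/6$, where $K$ is the number of iterations and $L$ is the smoothness constant. We can therefore apply the Cauchy–Schwarz inequality to the entire history, without grouping the iterations into periods.

**One Quantity Suffices:** Let $M_t$ be the drift accumulated up to time $t$, plus the usual error of synchronous SGD. The descent inequality bounds the past gradients by $M_t$, and the past gradients bound the next drift. The resulting linear recursion for $M_t$ amplifies errors by a total factor of at most $\exp(2/3)<2$.

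**Contributions:**

- We prove the IID bound of [8] in three short steps, with three of its four coefficients halved (Theorem 1).
- We prove the non-IID bound of [8] (Theorem 2), and verify both bounds for its explicit formula for $\delta$ (Lemma 1 and Corollary 1).
- The formula has to count the identity matrices used in local steps. This matters only if there are local steps and all mixing weights are positive. We show that the bound can be false in that regime if they are omitted (Proposition 1), and that adding $(\tau-1)/(K-1)$ to $\delta$ repairs it, where $\tau$ is the communication period.

## 2 Related Work

Non-convex analyses of distributed SGD usually combine the descent argument of Ghadimi and Lan [2] with a bound on the drift. Lian et al. [5] and Wang and Joshi [10] obtain the latter by unrolling the update and separating the noise from the full gradients. They assume a static symmetric matrix with a spectral gap.

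Koloskova et al. [4] allow changing topologies and use a recursion for the consensus error. Zhang et al. [12] extend this to time-varying spectral gaps, using time-averaged mixing parameters. Both works need symmetry and contraction, neither of which is assumed here. Assran et al. [1] and Nguyen and He [7] treat column-stochastic matrices, but they use a push-sum correction and assume connectivity.

The closest work is [8], and we know of no other proof of its bounds. We keep the descent step and the unrolling that it inherits from [10]. The row calculation in our Lemma 1 condenses the one in its Lemma 8. Our change is to apply the descent inequality to every prefix of the run and to finish with the classical discrete Grönwall argument. Our counterexample uses the bias of SGD on a piecewise quadratic, an idea of Woodworth et al. [11] that Glasgow et al. [3] developed further. No result of these papers is used without proof.

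## 3 Notations

There are $m$ clients and $v$ auxiliary variables, and $n=m+v$. We write $\mathbf 1\in\mathbb R^n$ for the all-ones vector, $I$ for the identity and $J=\mathbf 1\mathbf 1^T/n$. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$. Recall that
$$\|AB\|_F\le\|A\|_F\|B\|_{op}\le\|A\|_F\|B\|_F.$$

## 4 Problem Formulation

The goal is to minimize $F=\frac1m\sum_{i=1}^mF_i$ over $\mathbb R^d$, where the local losses $F_i$ may be non-convex. At iteration $k$, a set $C_k$ of $q=cm\ge1$ clients is selected. Each $i\in C_k$ evaluates a stochastic gradient $g_i(x_k^{(i)})$ at its model $x_k^{(i)}$ on a fresh mini-batch, independently of the other clients. The run has $K$ iterations, and the communication period satisfies $1\le\tau\le K$.

## 5 Framework: Cooperative SGD with Dynamic Mixing Matrices

The columns of $X_k\in\mathbb R^{d\times n}$ are the local models followed by the auxiliary variables. Column $i$ of $G_k$ is $g_i(x_k^{(i)})$ if $i\in C_k$, and zero otherwise. The algorithm of [8] is
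$$X_{k+1}=(X_k-\eta G_k)S_k^T,\qquad S_k=\begin{cases}W_k&\text{if }\tau\text{ divides }k,\\ I&\text{otherwise.}\end{cases}\tag{1}$$

The mixing matrices $W_k$ are column stochastic. We take $X_1$ and the schedule $(W_k,C_k)$ to be fixed in advance. A schedule drawn independently of the mini-batches is covered by conditioning on it. The cancellation of noise terms in [8] relies on the same independence.

In [8], unselected clients also have zero models and zero mixing weights. We regard this as a restriction on $X_1$ and the $W_k$, so that (1) describes the whole dynamics.

### 5.1 Update Rule for the Averaged Model

Let $u_k=X_k\mathbf 1/n$ and $\eta_{eff}=\eta q/n$. Since $S_k^T\mathbf 1=\mathbf 1$,
$$u_{k+1}=u_k-\eta_{eff}\,G_k\mathbf 1/q.\tag{2}$$

### 5.2 The Mixing Parameter

For $1\le s\le t<K$, put
$$\Phi_{s,t}^T=S_s^T\cdots S_t^T,\qquad R_{s,t}=\Phi_{s,t}^T(I-J)=\Phi_{s,t}^T-J.$$
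The proof in [8] uses $\delta$ as a bound on every $\|R_{s,t}\|_F^2$. We need less. Let $\beta_{s,t}$ be the squared operator norm of the submatrix of $R_{s,t}$ formed by the rows in $C_s$. Call $\delta\ge0$ **admissible** if
$$\sum_{1\le s\le t<K}\beta_{s,t}\le\delta\,\frac{K(K-1)}2\qquad\text{and}\qquad\|X_1R_{1,t}\|_F^2\le\delta\|X_1\|_F^2\quad(1\le t<K).$$

Sarkar and Jain also give the formula $\delta=c(n-1)(1-n^2\mu)$, where $\mu$ is the least product of two entries in a common column. Write $\delta_S$ for its value when the minimum runs over all the $S_k$, and $\delta_W$ when it runs over the $W_k$ only. Both are zero if $n=1$.

The two values agree if $\tau=1$ or if some $W_k$ has a zero entry. In particular, both equal $c(n-1)$ when $c<1$ and unselected clients have zero weight.

**Lemma 1.**

*(a) Any $\delta\ge0$ that bounds every $\|R_{s,t}\|_F^2$, or just every $\|R_{s,t}\|_{op}^2$, is admissible.*

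*(b) If $X_1$ has at most $cn$ nonzero columns, then $\delta_S$ and $\max(\delta_W,1)$ are admissible.*

*(c) If $c=1$, $X_1=u_1\mathbf 1^T$ and $K\ge2$, then $\delta_W+\frac{\tau-1}{K-1}$ is admissible.*

*Proof.* See Section C of the supplement. ∎

The condition in (b) holds when $c=1$, and also when the unselected models and any auxiliary variables start at zero. Corollary 1 does not need this condition.

## 6 Convergence Analysis for IID Scenario

### 6.1 Assumptions

We work under the assumptions of [8].

1. **Smoothness:** Every $\nabla F_i$ is $L$-Lipschitz.
2. **Lower Bound:** $F\ge F_{inf}$.
3. **Unbiased Gradients:** $\mathbb E[g_i(x)\mid x]=\nabla F(x)$.
4. **Bounded Variance:** $\mathbb E[\|g_i(x)-\nabla F(x)\|^2\mid x]\le\sigma^2$.
5. **Mixing Matrix:** Every $W_k$ is column stochastic, that is, nonnegative with $W_k^T\mathbf 1=\mathbf 1$.
6. **Selection:** The fraction $c$ is the same at every iteration.

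### 6.2 Convergence Bounds for IID Case

Define three error terms,
$$\epsilon_{sync}=\frac{2[F(u_1)-F_{inf}]}{\eta_{eff}K}+\frac{\eta_{eff}L\sigma^2}{cm},\qquad\epsilon_{init}=\frac{\delta L^2}{cm}\|X_1\|_F^2,\qquad\epsilon_{net}=\eta^2\sigma^2L^2\delta(K-1).$$
The conditions on the learning rate in [8] are
$$\eta_{eff}L\le1,\qquad P\le\min\left(\frac16,\frac1{6L^2+3},\frac c{6L^2}\right),\tag{3}$$
where
$$P=\eta^2\delta\tau\left[2\tau\left(\frac K\tau-1\right)\left(2+\frac K{2\tau}\right)+(\tau-1)\left(1+\frac K\tau\right)\right].$$

**Theorem 1.** *Suppose that Assumptions 1–6 hold, that the local models (or just those in $C_1$) start at $u_1$, and that (3) holds for an admissible $\delta$. Then*
$$\mathbb E\left[\frac1K\sum_{k=1}^K\|\nabla F(u_k)\|^2\right]\le2\epsilon_{sync}+4\epsilon_{init}+2\epsilon_{net}.$$
*In particular, the left side is at most $\epsilon_{IID}=4(\epsilon_{sync}+\epsilon_{init}+\epsilon_{net})$, the bound of [8].*

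*Proof.* See Section B of the supplement. ∎

### 6.3 Some Comments About the IID Case

**Hypotheses:** Of the condition on $P$, the proof uses only $PL^2\le1/6$. It does not need $\tau$ to divide $K$, or the mixing weights to be nonnegative.

**Length of the Run:** Condition (3) forces $\eta LK=O(\delta^{-1/2})$ for $K\ge2$. So for fixed $\delta>0$, the term $\epsilon_{sync}$ does not in general vanish as $K$ grows. This limitation is inherited from [8].

## 7 Convergence Analysis for Non-IID Scenario

### 7.1 Assumptions

Replace $\nabla F$ by $\nabla F_i$ in Assumptions 3 and 4, and add the following.

7. **Bounded Dissimilarities:** $\frac1m\sum_{i=1}^m\|\nabla F_i(x)-\nabla F(x)\|^2\le\kappa^2$ for all $x$.

### 7.2 Convergence Bounds for Non-IID Case

**Theorem 2.** *Suppose that the non-IID Assumptions 1–7 and condition (3) hold, and that the local models in $C_1$ start at $u_1$. Suppose also that either*

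*(a) $c=1$ and $\delta$ is admissible, or*

*(b) $c<1$ and $\delta=c(n-1)$.*

*Then*
$$\mathbb E\left[\frac1K\sum_{k=1}^K\|\nabla F(u_k)\|^2\right]\le\epsilon_{IID}+12PL^2\kappa^2.$$

*Proof.* See Section D of the supplement. ∎

**Corollary 1.** *Theorems 1 and 2 of [8] hold with $\delta=\delta_S$, for all $c$, $v$ and $\tau$ and for any initial auxiliary variables.*

*Proof.* For $c=1$, combine Lemma 1(b) with Theorems 1 and 2(a). For $c<1$, the zero weights give $\delta_S=c(n-1)$, so Theorem 2(b) applies. It includes the IID case on taking $F_i=F$ and $\kappa=0$. ∎

### 7.3 Some Comments About the Non-IID Case

The two cases of Theorem 2 are separate because an arbitrary selection of heterogeneous clients biases the averaged gradient. For example, take two clients with losses $(x-1)^2/2$ and $(x+1)^2/2$, exact gradients, $v=0$, $W_k=J$, $\tau=\eta=1$ and $X_1=0$. Always select the first client. Then $\delta=0$ is admissible and the bound would be zero, although $F'(u_2)=1/2$. In case (b), condition (3) keeps the run too short for this bias to build up.

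### 7.4 Comparison with Sarkar and Jain [8]

The proof of Theorem 1 has no sums over periods, no trace expansion and no case distinction on $\delta$. Our arguments also avoid three steps of [8] that are not justified as written.

1. The cross term between the initial models and the accumulated gradients is discarded there, although it can have either sign.
2. The bound on $\|\nabla F(X_k)\|_F^2$ omits a factor $L^2$ in front of the drift.
3. The non-IID version of its Lemma 4 identifies $\nabla F$ with the average of $\nabla F_i$ over $C_k$, which can fail when $c<1$.

## 8 Standard Algorithms as Special Cases

Throughout this section $c=1$, $v=0$ and $W_k=J$, so $\delta_W=0$.

### 8.1 PSASGD Analysis

For periodic simple-averaging SGD (PSASGD), [8] substitutes $\delta=0$. If $\tau>1$, however, some $R_{s,t}$ equal $I-J$, and the substitution is not valid.

**Proposition 1.** *There is an instance of PSASGD with $\tau=2$ and a common initial model that satisfies Assumptions 1–6 and (3) with $\delta=0$, and whose expected average squared gradient norm exceeds the corresponding $\epsilon_{IID}$.*

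*Proof.* See Section E of the supplement. ∎

By Lemma 1(c), we may take $\delta=(\tau-1)/(K-1)$ instead. Then $\epsilon_{net}=\eta^2\sigma^2L^2(\tau-1)$, which is the network error that Wang and Joshi [10] obtain for this algorithm.

### 8.2 Fully Synchronous SGD Analysis

If $\tau=1$, every $R_{s,t}$ vanishes and $\delta=0$ is admissible. For $K\ge m$ and $\eta=\frac1L\sqrt{m/K}$, Theorems 1 and 2 give the usual rate $O(1/\sqrt{mK})$.

## 9 Conclusion

The main bound for Cooperative SGD with dynamic mixing matrices follows from a single recursion for the accumulated drift. The topology and the communication period enter that recursion only through $\delta$, which has to account for local steps. It would be useful to find weak conditions on asymmetric mixing under which the same argument permits longer runs.

# Supplementary Materials

## A Proof Preliminaries

1. Write $G_k=H_k+N_k$, where $H_k$ is the conditional mean of $G_k$ given the past. Both matrices vanish outside the columns in $C_k$. The $N_k$ are martingale differences with conditionally independent columns, so
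$$\mathbb E\|N_k\mathbf 1\|^2=\mathbb E\|N_k\|_F^2\le q\sigma^2.$$
All second moments below are finite, by induction from Assumptions 1 and 4.

2. Unrolling (1) gives
$$X_{t+1}=X_1\Phi_{1,t}^T-\eta\sum_{s\le t}(N_s+H_s)\Phi_{s,t}^T.\tag{4}$$

3. Expanding the definition gives $P=\eta^2\delta\,[K(K-1)+\tau(4K-3\tau-1)]$. Since $1\le\tau\le K$, condition (3) implies
$$\eta^2L^2\delta K(K-1)\le PL^2\le c/6\le1/6.\tag{5}$$

## B Proof of Theorem 1

Define
$$a_k=\mathbb E\|\nabla F(u_k)\|^2,\qquad e_k=\frac{L^2}q\sum_{i\in C_k}\mathbb E\|x_k^{(i)}-u_k\|^2,\qquad M_t=K\epsilon_{sync}+\sum_{k\le t}e_k.$$
The initialization gives $e_1=0$, so $M_1=K\epsilon_{sync}$.

### B.1 Bounding the Gradients

Let $h_k=H_k\mathbf 1/q=\frac1q\sum_{i\in C_k}\nabla F(x_k^{(i)})$. By (2), smoothness and $\eta_{eff}L\le1$,
$$\begin{aligned}\frac2{\eta_{eff}}\mathbb E[F(u_{k+1})-F(u_k)]&\le\mathbb E\left[-2\langle\nabla F(u_k),h_k\rangle+\|h_k\|^2\right]+\frac{\eta_{eff}L\sigma^2}q\\&=-a_k+\mathbb E\|h_k-\nabla F(u_k)\|^2+\frac{\eta_{eff}L\sigma^2}q.\end{aligned}$$
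The middle term is at most $e_k$, by Jensen's inequality and smoothness. Smoothness also gives $\mathbb E\|H_k\|_F^2\le2q(a_k+e_k)$. Summing over $k\le t$ and using $F\ge F_{inf}$, we obtain for every $t\le K$
$$\sum_{k\le t}a_k\le M_t,\qquad\sum_{k\le t}\mathbb E\|H_k\|_F^2\le4qM_t.\tag{6}$$

### B.2 Bounding the Drift

Let $1\le t<K$. The vectors $x_{t+1}^{(i)}-u_{t+1}$ are columns of $X_{t+1}(I-J)$, and by (4),
$$X_{t+1}(I-J)=\Big(X_1R_{1,t}-\eta\sum_{s\le t}N_sR_{s,t}\Big)-\eta\sum_{s\le t}H_sR_{s,t}.$$
Put $b_t=\sum_{s\le t}\beta_{s,t}$. The terms in the parentheses are orthogonal in mean square, so the mean square of their sum is at most $\delta\|X_1\|_F^2+\eta^2b_tq\sigma^2$. For the last sum, Cauchy–Schwarz and (6) give
$$\mathbb E\Big\|\sum_{s\le t}H_sR_{s,t}\Big\|_F^2\le\mathbb E\Big(\sum_{s\le t}\sqrt{\beta_{s,t}}\,\|H_s\|_F\Big)^2\le4qb_tM_t.$$
Use $\|A-B\|_F^2\le2\|A\|_F^2+2\|B\|_F^2$ and multiply by $L^2/q$. With $w_t=2\eta^2L^2b_t$, this yields
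$$M_{t+1}-M_t=e_{t+1}\le2\epsilon_{init}+w_t\sigma^2+4w_tM_t.\tag{7}$$

### B.3 Final Result

By admissibility and (5), $\sum_{t<K}w_t\le\eta^2L^2\delta K(K-1)\le1/6$. Hence $\prod_{t<K}(1+4w_t)\le\exp(2/3)<2$. Iterating (7) gives
$$\sum_{k\le K}a_k\le M_K\le2\Big(M_1+2K\epsilon_{init}+\sigma^2\sum_{t<K}w_t\Big)\le K(2\epsilon_{sync}+4\epsilon_{init}+2\epsilon_{net}).\qquad∎$$

## C Proof of Lemma 1

Part (a) follows from the norm inequalities in Section 3, since deleting rows cannot increase the operator norm.

For (b), let $p$ be a probability vector with $p_ip_j\ge\mu$ for all $i\ne j$. Then
$$\|p-\mathbf 1/n\|^2=1-\frac1n-\sum_{i\ne j}p_ip_j\le\frac{n-1}n(1-n^2\mu).\tag{8}$$
Each row of $\Phi_{s,t}^T$ is a convex combination of rows of $S_t^T$. By (8) and convexity, each row of $R_{s,t}$ has squared norm at most $\delta_S/(cn)$. Any submatrix with at most $cn$ rows therefore has squared Frobenius norm at most $\delta_S$. Apply this to the rows in $C_s$, and to the rows indexed by the nonzero columns of $X_1$. This shows that $\delta_S$ is admissible.

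If $[s,t]$ contains a multiple of $\tau$, the same argument applies to the last factor $W_k^T$ and gives both bounds with $\delta_W$. Otherwise $R_{s,t}=I-J$, whose operator norm is at most 1. So $\max(\delta_W,1)$ is admissible.

For (c), the number of pairs $(s,t)$ of the second kind is $\sum_{t<K}(t\bmod\tau)\le K(\tau-1)/2$, and $X_1(I-J)=0$. ∎

## D Proof of Theorem 2

Assumption 7 and the decomposition into mean and variance give
$$\frac1m\sum_{i=1}^m\|\nabla F_i(x)\|^2\le\|\nabla F(x)\|^2+\kappa^2.\tag{9}$$

### D.1 Case (a): $c=1$

Follow Section B, now with $h_k=\frac1m\sum_i\nabla F_i(x_k^{(i)})$. Since $\nabla F(u_k)=\frac1m\sum_i\nabla F_i(u_k)$, the first inequality in (6) is unchanged. By (9), the second holds with $q(4M_t+2K\kappa^2)$ on the right. Thus (7) holds with $\sigma^2+2K\kappa^2$ in place of $\sigma^2$. The final bound increases by $4\kappa^2\sum_{t<K}w_t\le4PL^2\kappa^2$. ∎

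### D.2 Case (b): $c<1$

We compare every iterate with $u_1$. Smoothness at the point $u_1-\nabla F(u_1)/L$ gives
$$a_1\le2L[F(u_1)-F_{inf}]\le\eta_{eff}LK\,\epsilon_{sync}.$$
This settles $K=1$, so let $K\ge2$ and put $\lambda=\eta^2L^2K(K-1)$. We have $m\ge2$, $q\le n-1$ and $\delta=c(n-1)$, so (5) gives
$$\lambda q\le\tfrac16,\qquad\lambda c\le\min\left(\tfrac1{12},PL^2\right).\tag{10}$$
In particular $(\eta_{eff}LK)^2\le2\lambda c\le1/6$, and hence $a_1\le\frac49\epsilon_{sync}$.

**Bounding the gradients.** Write $|Z|=(\mathbb E\|Z\|_F^2)^{1/2}$ and $\Gamma=\max_{k\le K}|H_k|/\sqrt m$. The rows of $\Phi_{s,t}^T$ are probability vectors, so any $q$ of them form a matrix of Frobenius norm at most $\sqrt q$. Also $\|R_{1,t}\|_F^2\le n-1$, by (8) with $\mu=0$. From (4) and the orthogonality of the noise terms, for $2\le k\le K$,
$$|X_k-u_1\mathbf 1^T|\le\sqrt{n-1}\,\|X_1\|_F+\eta q\sigma\sqrt{K-1}+\eta(K-1)\sqrt{qm}\,\Gamma.$$
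By (9) and smoothness, $|H_k|\le\sqrt m(\sqrt{a_1}+\kappa)+L|X_k-u_1\mathbf 1^T|$, and the last term can be omitted for $k=1$. Since $(n-1)/m=\delta/q$ and $q^2/m\le\delta$, we get
$$\Gamma\le\sqrt{a_1}+\kappa+\sqrt{\epsilon_{init}}+\sqrt{\epsilon_{net}}+\sqrt{\lambda q}\,\Gamma.$$
As $1-1/\sqrt6\ge1/\sqrt3$, it follows that
$$\Gamma\le\sqrt3\left(\sqrt{a_1}+\kappa+\sqrt{\epsilon_{init}}+\sqrt{\epsilon_{net}}\right).\tag{11}$$

**Final result.** By (2), $u_k-u_1=-\frac\eta n\sum_{s<k}(N_s+H_s)\mathbf 1$. Using $q/n^2\le\delta/2$ and $qm/n^2\le c$,
$$L|u_k-u_1|\le\frac{\eta L}n\left(\sigma\sqrt{q(K-1)}+(K-1)\sqrt{qm}\,\Gamma\right)\le\sqrt{\epsilon_{net}/2}+\sqrt{\lambda c}\,\Gamma.$$
Substitute (10), (11) and $\frac32\sqrt{a_1}\le\sqrt{\epsilon_{sync}}$ to obtain
$$\sqrt{a_k}\le\sqrt{a_1}+L|u_k-u_1|\le\sqrt{\epsilon_{sync}}+\tfrac12\sqrt{\epsilon_{init}}+\tfrac54\sqrt{\epsilon_{net}}+\sqrt{3PL^2\kappa^2}.$$
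By Cauchy–Schwarz, for every $k\le K$,
$$a_k\le\left(\tfrac14+\tfrac1{16}+\tfrac{25}{64}+\tfrac14\right)\left(4\epsilon_{sync}+4\epsilon_{init}+4\epsilon_{net}+12PL^2\kappa^2\right).$$
The first factor is $61/64<1$. ∎

## E PSASGD: Proof of Proposition 1

Take $d=1$ and give every client the loss $F(x)=x^2/2$ for $x\ge0$ and $F(x)=x^2/4$ for $x<0$. Each stochastic gradient is $F'(x)$ plus an independent uniform sign, so $L=\sigma=1$ and $F_{inf}=0$. Set $X_1=0$, $\eta=1$, $\tau=2$ and $K=4$. With $\delta=0$, condition (3) holds and $\epsilon_{IID}=4/m$.

The first step is local, so each $x_2^{(i)}$ is a uniform sign. The map $x\mapsto x-F'(x)$ sends $1$ to $0$ and $-1$ to $-1/2$. Hence $\mathbb Eu_3=-1/4$. Since $|F'(x)|\ge|x|/2$,
$$\frac14\sum_{k=1}^4\mathbb E\,F'(u_k)^2\ge\frac1{16}\mathbb E\,u_3^2\ge\frac1{256}.$$
This exceeds $4/m$ whenever $m>1024$. ∎
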